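\documentclass[11pt,a4paper,oneside,DIV=12,headings=small]{scrartcl}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Dsym}{\mathcal{D}_{\mathrm{sym}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp conditions for the optimality of modal damping in mixed control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the $p$--mixed $H_2$ norm of a vibrational system over the damping matrix. Naki\'c, Tomljanovi\'c and Truhar proved that a certain modal damping is the best positive semidefinite one if all modes are weighted equally. We remove each of the two restrictions. If only selected modes are excited and observed, this damping is globally optimal among symmetric stabilizing matrices if and only if the selected frequencies are the lowest ones. If the weights are equal and every stabilizing matrix is admitted, gyroscopic forces included, it is the unique global minimizer for all systems if and only if $p\ge(4\sqrt2-5)/7\approx0.094$. We also find the largest possible loss caused by using modal damping, and we give two examples in which a loss occurs.
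\end{abstract}

\section{Introduction}

The object of this paper is the linear vibrational system
\begin{equation}\label{eq:system}
M\ddot q+D\dot q+Kq=B_2u,\qquad q(0)=q_0,\quad \dot q(0)=\dot q_0,\qquad
y=\begin{bmatrix}C_1q\\ C_2\dot q\end{bmatrix},
\end{equation}
with disturbance $u$ and output $y$. The mass matrix $M$ and the stiffness matrix $K$ are given real symmetric positive definite matrices of order $n$. The real matrix $D$ is to be chosen so as to suppress the vibrations. Its symmetric part describes viscous damping and its skew--symmetric part describes gyroscopic forces. We work in modal coordinates, where $M=I$ and $K=\Omega^2$, and $\Omega=\diag(\omega_1,\dots,\omega_n)$ contains the undamped frequencies. A damping matrix is called \emph{modal} if it commutes with $\Omega$.

Whether the best damping is modal depends on the criterion; a general reference is \cite{Ves}. For the spectral abscissa it is usually not \cite{FL,AGZ}. For the total average energy, Cox, Naki\'c, Rittmann and Veseli\'c \cite{CNRV} proved that the critical damping $2\Omega$ is the unique best positive definite matrix. Naki\'c extended this to other measures on the initial data \cite{N1} and to commuting operators in infinite dimension \cite{N2}. More recent papers deal with particular initial conditions \cite{LN} and with the placement of a few dampers \cite{TV,TT,UGT}.

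The work closest to ours is that of Naki\'c, Tomljanovi\'c and Truhar \cite{NTT}; a finite horizon version of their criterion is studied in \cite{NPT}. They introduced the $p$--mixed $H_2$ norm, $0<p<1$, which gives weight $p$ to the response to initial data and weight $1-p$ to the response to $u$. In the situation which they single out as typical, $r$ of the $n$ modes are regarded as dangerous, and only those are excited and observed. Their main result \cite[Theorem~4.2]{NTT} says that for $r=n$ the matrix
\begin{equation}\label{eq:c}
D=c\,\Omega,\qquad c=\sqrt{2(1+p)/p},
\end{equation}
is the unique minimizer among the stabilizing symmetric positive semidefinite matrices. The proof treats the excited modes one at a time, so it also allows unequal excitation. It does need the energy of all modes to be observed, and it needs $D$ to be symmetric and semidefinite. To our knowledge, the global problem has not been settled for $r<n$ or in the presence of gyroscopic forces.

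We extend the theorem in both directions, in each case under a sharp condition. For $r<n$ we prove that \eqref{eq:c} is a global minimizer among all symmetric stabilizing matrices, definite or not, if and only if the dangerous frequencies are the $r$ lowest ones, and we list all minimizers. The positive part holds for arbitrary modal output weights, provided that the excitation does not increase with the frequency. For $r=n$ we prove that \eqref{eq:c} is the unique global minimizer among \emph{all} real stabilizing matrices, for every $n$ and every $\Omega$, as soon as
\begin{equation}\label{eq:pstar}
p\ge p_*:=\frac{4\sqrt2-5}{7}=0.0938\ldots
\end{equation}
For each $p<p_*$ this fails, even within passive systems, once the frequencies are spread widely enough. Finally, whenever modal damping is not optimal, it exceeds the infimum of the squared norm by a factor of at most $\sqrt{2(1+p)}/(1+\sqrt p)<\sqrt2$, and this factor is exact.

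Instead of manipulating the blocks of a Lyapunov equation, we regard the criterion as a quadratic functional of the impulse response. We expand it around the modal response and rewrite the linear term by means of quadratic identities in which $D$ does not appear. Three ingredients are borrowed. Completing the square is standard in linear--quadratic control. Integrating a product of two responses without transposition is the idea behind the cross Gramian \cite{FN}. Evaluating a transfer function at the mirror images of poles is familiar from $H_2$ approximation \cite{ML,GAB}.

Section~\ref{sec:norm} expresses the criterion through the impulse response and gives a universal lower bound. Section~\ref{sec:modal} compares an arbitrary damping with the modal one. The two main theorems are proved in Sections~\ref{sec:selected} and~\ref{sec:gyro}, and Section~\ref{sec:examples} contains the examples.

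\section{Mixed $H_2$ norm of a vibrational system}\label{sec:norm}

Throughout, $0<p<1$ and $c>2$ is given by \eqref{eq:c}. The frequencies $\omega_i>0$ need not be ordered or distinct. In the variables $(\Omega q,\dot q)$ the system matrix of \eqref{eq:system} is
\[
A=A(D)=\begin{bmatrix}0&\Omega\\-\Omega&-D\end{bmatrix}.
\]
Let $\cD$ be the open set of all $D\in\mathbb R^{n\times n}$ for which the spectrum of $A(D)$ lies in the open left half-plane. It contains every $D$ with positive definite symmetric part. By $\Dsym$ we denote the set of symmetric matrices in $\cD$.

\begin{definition}
Let $W_\alpha=\diag(\alpha_1,\dots,\alpha_n)$ and $W_\beta=\diag(\beta_1,\dots,\beta_n)$ have nonnegative entries. For $D\in\cD$ we put
\begin{equation}\label{eq:J}
J(D)=\Tr\left(\begin{bmatrix}W_\alpha&0\\0&W_\alpha\end{bmatrix}X\right),
\quad\text{where}\quad
AX+XA^*=-\begin{bmatrix}pW_\beta&0\\0&W_\beta\end{bmatrix}.
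\end{equation}
If $W_\alpha=W_\beta=\diag(I_r,0)$ with $1\le r\le n$, we write $J_r$ for $J$.
\end{definition}

Thus $J$ is the square of the $p$--mixed $H_2$ norm of \cite{NTT} when the energy of the $i$th mode is observed with weight $\alpha_i$, and both the disturbance and the initial data excite this mode with intensity $\beta_i$. The criterion proposed in \cite[Section~4]{NTT} for $r$ dangerous modes is $J_r$, and the theorem proved there concerns $J_n$.

Let $\cE$ be the space of real functions on $[0,\infty)$ which are finite linear combinations of functions $t^k\e^{zt}$ with $\operatorname{Re}z<0$. We write $\ip{\cdot}{\cdot}$ and $\nm{\cdot}$ for the scalar product and the norm of $L_2(0,\infty)$, and $\hat f$ for the Laplace transform. For $D\in\cD$ let $\Phi=(\varphi_{ij})$ be the solution of
\[
\ddot\Phi+D\dot\Phi+\Omega^2\Phi=0,\qquad \Phi(0)=\Omega^{-2},\quad\dot\Phi(0)=0,
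\]
and let $H(s)=(s^2I+sD+\Omega^2)^{-1}$. The entries of $\Phi$ belong to $\cE$. The Laplace transforms of $\Phi$, $\dot\Phi$ and $\ddot\Phi$ are
\begin{equation}\label{eq:laplace}
s^{-1}\bigl(\Omega^{-2}-H(s)\bigr),\qquad -H(s),\qquad -sH(s),
\end{equation}
and the differential equation gives
\begin{equation}\label{eq:jets}
\ddot\Phi(0)=-I,\qquad \Phi^{(3)}(0)=D,\qquad \Phi^{(4)}(0)=\Omega^2-D^2.
\end{equation}

\begin{proposition}\label{pro:entries}
For $D\in\cD$ we have $J(D)=\sum_{i,j}\alpha_i\beta_jN_{ij}(\varphi_{ij})$, where
\[
N_{ij}(f)=\nm{\ddot f}^2+(\omega_i^2+p\,\omega_j^2)\nm{\dot f}^2+p\,\omega_i^2\omega_j^2\nm f^2 .
\]
\end{proposition}

\begin{proof}
Multiplication by $sI-A$ verifies the first of the following formulas, and then \eqref{eq:laplace} gives the second:
\begin{equation}\label{eq:exp}
(sI-A)^{-1}=\begin{bmatrix}s^{-1}(I-\Omega H\Omega)&\Omega H\\-H\Omega&sH\end{bmatrix},
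\qquad
\e^{At}=\begin{bmatrix}\Omega\Phi\Omega&-\Omega\dot\Phi\\ \dot\Phi\Omega&-\ddot\Phi\end{bmatrix}.
\end{equation}
It remains to insert $X=\int_0^\infty\e^{At}\diag(pW_\beta,W_\beta)\e^{A^*t}\,\mathrm dt$ in \eqref{eq:J}.
\end{proof}

If $f\in\cE$ and $\dot f(0)=0$, integration by parts shows that for all real $\kappa_0,\kappa_1,\omega$
\begin{equation}\label{eq:square}
\nm{\ddot f+\kappa_1\omega\dot f+\kappa_0\omega^2f}^2
=\nm{\ddot f}^2+(\kappa_1^2-2\kappa_0)\omega^2\nm{\dot f}^2+\kappa_0^2\omega^4\nm f^2-\kappa_0\kappa_1\omega^3f(0)^2 .
\end{equation}
This yields a bound which needs no assumption on $D$ or on the weights.

\begin{proposition}\label{pro:universal}
For all $D\in\cD$,
\[
J(D)\ge(p+\sqrt p)\sum_i\frac{\alpha_i\beta_i}{\omega_i}.
\]
The constant $p+\sqrt p$ cannot be replaced by a larger one independent of $\Omega$, even for $n=2$, $J=J_1$ and symmetric positive definite $D$.
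\end{proposition}

\begin{proof}
With $\kappa_1=1+\sqrt p$, $\kappa_0=\sqrt p$ and $\omega=\omega_i$, formula \eqref{eq:square} gives $N_{ii}(\varphi_{ii})\ge(p+\sqrt p)/\omega_i$. The bound follows from Proposition~\ref{pro:entries}.

For the second claim let $\omega_1=1$, $k=p^{-1/2}-1$, $\delta=p^{-1/2}+1$, $d>0$ and
\[
D=\begin{bmatrix}\delta+kd&\sqrt k\,d\\ \sqrt k\,d&d\end{bmatrix}.
\]
This matrix is positive definite, and
\[
H_{11}(s)=\frac1{s^2+s\Gamma(s)+1},\qquad
\Gamma(s)=\delta+kd\,\frac{s^2+\omega_2^2}{s^2+ds+\omega_2^2}.
\]
The transforms of $\varphi_{11},\dot\varphi_{11},\ddot\varphi_{11}$ are $(s+\Gamma)H_{11}$, $-H_{11}$ and $-sH_{11}$. We first let $\omega_2\to0$, which turns $\Gamma$ into $\delta+kds/(s+d)$. Then we let $d\to\infty$, which turns it into $\delta+ks$.

On the axis $s=\mathrm i\xi$ we always have $\operatorname{Re}\Gamma\ge\delta$. During the first passage $|\Gamma|\le\delta+kd$. During the second, $|\Gamma|\le\delta+k|\xi|$ and $0\le\xi\operatorname{Im}\Gamma\le k\xi^2$. Hence in each passage $(1+\xi^2)|H_{11}|$ is uniformly bounded, and the three transforms are dominated by a multiple of $(1+|\xi|)^{-1}$. By Plancherel's theorem and dominated convergence, the iterated limit of $J_1(D)$ is $N_{11}(f)$, where
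\[
(1+k)\ddot f+\delta\dot f+f=0,\qquad f(0)=1,\quad\dot f(0)=0.
\]
This equation is the same as $\ddot f+(1+\sqrt p)\dot f+\sqrt p\,f=0$, so $N_{11}(f)=p+\sqrt p$ by \eqref{eq:square}.
\end{proof}

\begin{remark}
In the limit above the unobserved mode acts on the observed one as additional inertia, like the inerter of Smith \cite{Smith}.
\end{remark}

\section{Mixed $H_2$ norm relative to modal damping}\label{sec:modal}

For $D=c\Omega$ we have $\Phi=\diag(\psi_1,\dots,\psi_n)$, where
\[
\ddot\psi_i+c\omega_i\dot\psi_i+\omega_i^2\psi_i=0,\qquad\psi_i(0)=\omega_i^{-2},\quad\dot\psi_i(0)=0.
\]
Integrating the derivatives of $\dot\psi_i^2+\omega_i^2\psi_i^2$, of $\ddot\psi_i^2+\omega_i^2\dot\psi_i^2$ and of $\dot\psi_i^2$, we get
\begin{equation}\label{eq:psinorm}
\omega_i^2\nm{\dot\psi_i}^2=\nm{\ddot\psi_i}^2=\frac1{2c\omega_i},\qquad\ip{\dot\psi_i}{\ddot\psi_i}=0 .
\end{equation}
Define $\mu\in(0,1)$ by $\mu+\mu^{-1}=c$, and put $s_i^-=\mu\omega_i$ and $s_i^+=\mu^{-1}\omega_i$. Then $s_i^-s_i^+=\omega_i^2$ and
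\begin{equation}\label{eq:psi}
\dot\psi_i(t)=\frac{\e^{-s_i^+t}-\e^{-s_i^-t}}{s_i^+-s_i^-}.
\end{equation}
For an arbitrary $D\in\cD$ we measure the deviation from the modal response by
\[
w_{ii}=\varphi_{ii}-\psi_i,\qquad w_{ij}=\varphi_{ij}\quad(i\ne j).
\]
All these functions satisfy $w_{ij}(0)=\dot w_{ij}(0)=0$. We also set
\[
\ell_i=2\ip{\ddot w_{ii}}{\ddot\psi_i}-2\omega_i^2\ip{\dot w_{ii}}{\dot\psi_i}.
\]

\begin{proposition}\label{pro:expansion}
We have $J(c\Omega)=\sqrt{2p(1+p)}\,\sum_i\alpha_i\beta_i/\omega_i$, and for every $D\in\cD$
\begin{equation}\label{eq:expansion}
J(D)-J(c\Omega)=\sum_{i,j}\alpha_i\beta_jN_{ij}(w_{ij})+(1-p)\sum_i\alpha_i\beta_i\ell_i .
\end{equation}
\end{proposition}

\begin{proof}
Since $p(c^2-2)=2$, formula \eqref{eq:square} with $\kappa_1=c$ and $\kappa_0=1$ gives
\[
N_{ii}(f)=p\nm{\ddot f+c\omega_i\dot f+\omega_i^2f}^2+(1-p)\bigl(\nm{\ddot f}^2-\omega_i^2\nm{\dot f}^2\bigr)+pc\,\omega_i^3f(0)^2
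\]
whenever $\dot f(0)=0$. The first term on the right is the same for $f=\varphi_{ii}$ and for $f=w_{ii}$. Subtracting and using \eqref{eq:psinorm}, we find
\[
N_{ii}(\varphi_{ii})=N_{ii}(w_{ii})+(1-p)\ell_i+pc/\omega_i .
\]
As $pc=\sqrt{2p(1+p)}$, both claims follow from Proposition~\ref{pro:entries}.
\end{proof}

\begin{remark}\label{rem:factor}
By Propositions~\ref{pro:universal} and~\ref{pro:expansion},
\[
J(c\Omega)\le\frac{\sqrt{2(1+p)}}{1+\sqrt p}\,\inf_{\cD}J,
\]
and no smaller factor works for all systems. The inequality also holds, with the same proof, for $p=1$. There the factor is $1$, so $2\Omega$ minimizes the total average energy on all of $\cD$ for all weights.
\end{remark}

The difficulty for $p<1$ is that $\ell_i$ is linear in the deviation and can have either sign. The next proposition shows that, for deviations which come from a damping matrix, it is also quadratic, and in more than one way.

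\begin{proposition}\label{pro:ell}
For every $D\in\cD$ and every $i$,
\begin{align}
\ell_i&=\sum_j\bigl(\omega_j^2\ip{\dot w_{ij}}{\dot w_{ji}}-\ip{\ddot w_{ij}}{\ddot w_{ji}}\bigr),\label{eq:ell1}\\
\ell_i&=2c\omega_i\,\frac{s_i^+H_{ii}(s_i^+)-s_i^-H_{ii}(s_i^-)}{s_i^+-s_i^-},\label{eq:ell2}\\
\ell_i&=2c\omega_i\sum_j(\omega_j^2-\omega_i^2)H_{ij}(s_i^\mp)H_{ji}(s_i^\pm).\label{eq:ell3}
\end{align}
The last formula holds both with the upper and with the lower signs.
\end{proposition}

\begin{proof}
By \eqref{eq:exp}, the lower right block of $\e^{2At}=\e^{At}\e^{At}$ reads
\[
-\ddot\Phi(2t)=\ddot\Phi(t)^2-\dot\Phi(t)\Omega^2\dot\Phi(t).
\]
The integral of the left side over $(0,\infty)$ vanishes because $\dot\Phi(0)=0$. Therefore
\[
\sum_j\bigl(\ip{\ddot\varphi_{ij}}{\ddot\varphi_{ji}}-\omega_j^2\ip{\dot\varphi_{ij}}{\dot\varphi_{ji}}\bigr)=0 .
\]
Substituting $\varphi_{ii}=\psi_i+w_{ii}$ and using \eqref{eq:psinorm} gives \eqref{eq:ell1}.

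Integration by parts, the equation for $\psi_i$ and \eqref{eq:psinorm} yield
\[
\ell_i=-2\ip{\dot w_{ii}}{\psi_i^{(3)}+\omega_i^2\dot\psi_i}
=2c\omega_i\ip{\dot w_{ii}}{\ddot\psi_i}=2c\omega_i\ip{\dot\varphi_{ii}}{\ddot\psi_i}.
\]
By \eqref{eq:psi} and \eqref{eq:laplace} this is \eqref{eq:ell2}. Finally, for $s,s'>0$,
\[
s'H(s')-sH(s)=H(s)\bigl(s'H(s)^{-1}-sH(s')^{-1}\bigr)H(s')=(s'-s)H(s)(\Omega^2-ss'I)H(s').
\]
Taking $(s,s')=(s_i^\mp,s_i^\pm)$ turns \eqref{eq:ell2} into \eqref{eq:ell3}.
\end{proof}

\begin{remark}\label{rem:modal}
If $D\in\cD$ is modal, then $H_{ij}=0$ whenever $\omega_i\ne\omega_j$, so $\ell_i=0$ by \eqref{eq:ell3}. Hence $J(D)\ge J(c\Omega)$. A matrix which is better than $c\Omega$ is thus better than every modal matrix.
\end{remark}

To show that our conditions are necessary we will use the second variation of $J$. Let $\pi(s)=s^4+a_3s^3+a_2s^2+a_1s+a_0$ be a real polynomial with all zeros in the open left half-plane. Let $\hat\eta=1/\pi$ and $I_k=\nm{\eta^{(k)}}^2$. The function $\eta$ solves $\pi(\mathrm d/\mathrm dt)\eta=0$ with $\eta(0)=\dot\eta(0)=\ddot\eta(0)=0$ and $\eta^{(3)}(0)=1$. Scalar multiplication of this equation by $\eta,\dot\eta,\ddot\eta,\eta^{(3)}$ gives
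\begin{equation}\label{eq:moments}
a_0I_0=a_2I_1-I_2,\quad a_3I_2=a_1I_1,\quad I_3=a_2I_2-a_0I_1,\quad a_3I_3-a_1I_2=\tfrac12 .
\end{equation}

\begin{proposition}\label{pro:second}
Put $\nu_{ij}=(1+p)\omega_i^2+(3+p)\omega_i\omega_j+2p\,\omega_j^2$. There are numbers $m_{ij}=m_{ji}>0$ such that, as the real matrix $\Delta$ tends to zero,
\[
J(c\Omega+\Delta)-J(c\Omega)=\sum_{i,j}m_{ij}\alpha_i\Bigl(\beta_j\nu_{ij}\Delta_{ij}^2+(1-p)\beta_i\,\omega_j(\omega_j-\omega_i)\Delta_{ij}\Delta_{ji}\Bigr)+O(\nm\Delta^3).
\]
\end{proposition}

\begin{proof}
Near $c\Omega$ the matrices $\e^{A(D)t}$ decay exponentially, uniformly in $D$. Hence $w_{ij},\dot w_{ij},\ddot w_{ij}$ are smooth functions of $\Delta$ with values in $L_2(0,\infty)$. Differentiating \eqref{eq:laplace}, we see that the linear part of $w_{ij}$ is $\Delta_{ij}\eta_{ij}$, where
\[
1/\hat\eta_{ij}(s)=(s^2+c\omega_is+\omega_i^2)(s^2+c\omega_js+\omega_j^2).
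\]
Let $m_{ij}=\nm{\dot\eta_{ij}}^2$. The first two relations in \eqref{eq:moments} give
\[
\nm{\ddot\eta_{ij}}^2=\omega_i\omega_jm_{ij},\qquad
\omega_i^2\omega_j^2\nm{\eta_{ij}}^2=\bigl(\omega_i^2+\omega_j^2+(c^2-1)\omega_i\omega_j\bigr)m_{ij}.
\]
Since $p(c^2-1)=2+p$, we obtain $N_{ij}(\eta_{ij})=\nu_{ij}m_{ij}$. The claim now follows from \eqref{eq:expansion} and \eqref{eq:ell1}.
\end{proof}

\section{Mixed control of selected frequencies}\label{sec:selected}

In this section the damping is symmetric, though possibly indefinite. The special case $r=n$ of the following theorem already contains \cite[Theorem~4.2]{NTT}. We denote the canonical vectors by $e_i$.

\begin{theorem}\label{thm:selected}
Let $0<p<1$.
\begin{enumerate}
\item[(a)] Let the weights $\alpha_i\ge0$ be arbitrary, and suppose that $\beta_j\ge\beta_i$ whenever $\omega_j<\omega_i$. Then for all $D\in\Dsym$
\begin{equation}\label{eq:gap1}
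J(D)\ge J(c\Omega)+p^2\sum_{i,j}\alpha_i\beta_jN_{ij}(w_{ij}).
\end{equation}
Thus $c\Omega$ is a global minimizer of $J$ on $\Dsym$. Every minimizer satisfies $De_i=c\omega_ie_i$ for all $i$ with $\alpha_i\beta_i>0$.
\item[(b)] The function $J_r$ has a modal global minimizer on $\Dsym$ if and only if
\begin{equation}\label{eq:lowest}
\omega_i\le\omega_j\quad\text{for all } i\le r<j .
\end{equation}
In that case the minimum is $\sqrt{2p(1+p)}\sum_{i\le r}\omega_i^{-1}$, and the minimizers are exactly the matrices in $\Dsym$ of the form $\diag(c\omega_1,\dots,c\omega_r,D')$ with $D'$ of order $n-r$. If \eqref{eq:lowest} fails, some symmetric positive definite matrix is better than every modal matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $D\in\Dsym$. The symmetric matrix $s^2I+sD+\Omega^2$ is positive definite at $s=0$, and by stability it is invertible for all $s\ge0$. So it is positive definite for all $s\ge0$. Fix $i$ and consider the positive definite matrices
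\[
P_\pm=\bigl(s_i^\pm H(s_i^\pm)\bigr)^{-1}=s_i^\pm I+D+\Omega^2/s_i^\pm .
\]
They satisfy $P_--P_+=(s_i^+-s_i^-)(\omega_i^{-2}\Omega^2-I)$. Moreover, the matrix
\[
P_+^{-1}-P_-^{-1}-P_-^{-1}(P_--P_+)P_-^{-1}=(P_+^{-1}-P_-^{-1})P_+(P_+^{-1}-P_-^{-1})
\]
is positive semidefinite. Its $i$th diagonal entry is nonnegative, which by \eqref{eq:ell2} and the symmetry of $H$ means that
\[
\ell_i\ge2c\mu^2\omega_i\sum_j(\omega_j^2-\omega_i^2)H_{ij}(s_i^-)^2 .
\]
We discard the terms with $\omega_j\ge\omega_i$. In the remaining ones $j\ne i$, so \eqref{eq:laplace} and the Cauchy--Schwarz inequality give $H_{ij}(s_i^-)^2\le\nm{\dot w_{ij}}^2/(2\mu\omega_i)$.

From $\mu^2+\mu^{-2}=2/p$ we get $2\mu^2=p(1+\mu^4)\le2p$, and hence $c\mu=1+\mu^2\le1+p$. Consequently
\begin{equation}\label{eq:row}
(1-p)\ell_i\ge-(1-p^2)\sum_{j:\,\omega_j<\omega_i}\omega_i^2\nm{\dot w_{ij}}^2
\ge-(1-p^2)\sum_{j:\,\omega_j<\omega_i}N_{ij}(w_{ij}).
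\end{equation}
Multiply by $\alpha_i\beta_i$ and use that $\beta_i\le\beta_j$ in each term of the sum. Inserting the result in \eqref{eq:expansion} proves \eqref{eq:gap1}.

If $D$ is a minimizer and $\alpha_i\beta_i>0$, then \eqref{eq:gap1} forces $\varphi_{ii}=\psi_i$. By \eqref{eq:jets} we then have $D_{ii}=c\omega_i$ and $\sum_jD_{ij}^2=(D^2)_{ii}=c^2\omega_i^2$. Therefore $De_i=c\omega_ie_i$.

(b) For $J_r$ the hypothesis of (a) is exactly \eqref{eq:lowest}. If it holds, $c\Omega$ is a minimizer and every minimizer has the stated form. Conversely, for a matrix of that form we have $w_{ij}=0$ for $i,j\le r$, so it is a minimizer. The minimal value is given by Proposition~\ref{pro:expansion}.

Suppose now that $\omega_j<\omega_i$ for some $i\le r<j$. With $\Delta=\epsilon(e_ie_j^*+e_je_i^*)$, Proposition~\ref{pro:second} gives
\[
J_r(c\Omega+\Delta)-J_r(c\Omega)=(1-p)m_{ij}\,\omega_j(\omega_j-\omega_i)\epsilon^2+O(\epsilon^3).
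\]
For small $\epsilon>0$ this is negative and $c\Omega+\Delta$ is positive definite. Remark~\ref{rem:modal} completes the proof.
\end{proof}

\begin{remark}
Since the $\alpha_i$ are arbitrary in part (a), the matrix $c\Omega$ minimizes the contribution $X_{ii}+X_{n+i,n+i}$ of every single mode, and not only the sum of these contributions.
\end{remark}

\begin{remark}
Full rank of $B_2$, $C_1$ and $C_2$ is not by itself enough for a modal or a unique optimum. Take $n=2$, $\omega_2<\omega_1$ and $W_\alpha=W_\beta=\diag(1,\epsilon)$. By part (b) and continuity in $\epsilon$, some positive definite matrix is better than $c\Omega$ for small $\epsilon>0$, so no minimizer is diagonal. Changing the sign of the off-diagonal entries of $D$ preserves $J$, so minimizers can only occur in pairs.
\end{remark}

\section{Mixed control with gyroscopic forces}\label{sec:gyro}

We now admit every $D\in\cD$. For $r<n$ the question of modal optimality is quickly answered. If all frequencies are equal, every matrix is modal and Remark~\ref{rem:modal} applies. Otherwise there are $i\le r<j$ with $\omega_i\ne\omega_j$, and by Proposition~\ref{pro:second} one of the perturbations $\epsilon(e_ie_j^*\pm e_je_i^*)$ improves on $c\Omega$. The case which remains is $r=n$, the setting of \cite[Theorem~4.2]{NTT}. Note that the number $p_*$ in \eqref{eq:pstar} is the positive root of $7p^2+10p-1$.

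\begin{theorem}\label{thm:gyro}
Let $\rho=\max_i\omega_i/\min_i\omega_i$.
\begin{enumerate}
\item[(a)] If $p_*\le p<1$, then for every $n$, every $\Omega$ and every $D\in\cD$
\begin{equation}\label{eq:gap2}
J_n(D)\ge\sqrt{2p(1+p)}\sum_i\frac1{\omega_i}+p\sum_{i,j}\min(\omega_i,\omega_j)^4\nm{w_{ij}}^2,
\end{equation}
and $c\Omega$ is the unique global minimizer of $J_n$ on $\cD$.
\item[(b)] If $0<p<p_*$ and
\begin{equation}\label{eq:spread}
\rho+\frac1\rho>\frac{2(3+p)^2}{1-10p-7p^2},
\end{equation}
then arbitrarily close to $c\Omega$ there are matrices $D$ with positive definite symmetric part and $J_n(D)<J_n(c\Omega)$. If $0<p<p_*$ and the opposite strict inequality holds, $c\Omega$ is a strict local minimizer on $\cD$.
\end{enumerate}
In particular, $c\Omega$ minimizes $J_n$ on $\cD$ for all systems if and only if $p\ge p_*$.
\end{theorem}

\begin{proof}
(a) We use the constants
\[
\gamma=\frac2c=\sqrt{\frac{2p}{1+p}},\qquad
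\theta=\frac{1-p}{2(1+p)}=\frac{1-\gamma^2}2,\qquad\lambda=(1-p)\theta .
\]
They satisfy $0<\gamma<1$, $0<\lambda<\theta<\frac12$ and $\gamma+\gamma^{-1}=c(1-\theta)$. The hypothesis $p\ge p_*$ says that $(1-p)^2\le8p(1+p)$, that is,
\begin{equation}\label{eq:key}
\theta\le\gamma .
\end{equation}
The plan is to combine \eqref{eq:ell1} with the two formulas \eqref{eq:ell3} in such a way that each pair of modes makes a nonnegative contribution to \eqref{eq:expansion}.

\medskip\noindent\emph{Step 1: coordinates attached to a mode.}
Fix $i$. By \eqref{eq:psinorm} the functions
\[
\varepsilon_0=-\sqrt{2c\omega_i^3}\,\dot\psi_i,\qquad\varepsilon_1=-\sqrt{2c\omega_i}\,\ddot\psi_i
\]
are orthonormal. For $f\in\cE$ we call $f_0=\ip f{\varepsilon_0}$ and $f_1=\ip f{\varepsilon_1}$ the $i$--coordinates of $f$. We have $\dot\varepsilon_0=\omega_i\varepsilon_1$ and $\dot\varepsilon_1=-\omega_i(\varepsilon_0+c\varepsilon_1)$. Suppose that $f(0)=0$ and that $\dot f$ has the $i$--coordinates $v_0,v_1$. Integration by parts gives $v_0=-\omega_if_1$ and $v_1=\omega_i(f_0+cf_1)$, so Bessel's inequality becomes
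\begin{equation}\label{eq:bessel}
\omega_i^2\nm f^2\ge v_0^2+(v_1+cv_0)^2 .
\end{equation}

For real $\tau$ consider the bilinear form
\[
\Lambda_\tau(f,g)=f_0g_0+f_1g_1+\tau f_0g_1+(c-\tau)f_1g_0 .
\]
By \eqref{eq:psi} we have $\sqrt{2c\omega_i}\,\e^{-s_i^\pm t}=\varepsilon_1+\mu^{\pm1}\varepsilon_0$. Hence
\[
\Lambda_\tau(f,g)=2c\omega_i\,\hat f(s_i^\pm)\,\hat g(s_i^\mp)\qquad\text{for }\tau=\mu^{\pm1}.
\]
For these two values of $\tau$, formula \eqref{eq:ell3} and the relation $s_i^-s_i^+=\omega_i^2$ show that
\[
\ell_i=\sum_j(\omega_j^2-\omega_i^2)\Lambda_\tau(\dot w_{ij},\dot w_{ji}),\qquad
\Lambda_\tau(\dot f,\dot g)=\omega_i^2\Lambda_\tau(f,g)\quad\text{if }f(0)=g(0)=0 .
\]
Both identities are affine in $\tau$, and $\mu\ne\mu^{-1}$, so they hold for all $\tau$. We choose $\tau=1/(\gamma(1-\theta))$ and put
\[
R_i(f,g)=(1-\theta)\Lambda_\tau(f,g)=(f_1+\gamma^{-1}f_0)(g_1+\gamma g_0)-\theta(f_0g_0+f_1g_1).
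\]

\medskip\noindent\emph{Step 2: reduction to pairs of modes.}
In \eqref{eq:expansion} we express $\theta\ell_i$ by \eqref{eq:ell1} and $(1-\theta)\ell_i$ by Step~1. This gives $J_n(D)-J_n(c\Omega)=\sum_{i,j}F_{ij}$, where
\[
F_{ij}=N_{ij}(w_{ij})+\lambda\bigl(\omega_j^2\ip{\dot w_{ij}}{\dot w_{ji}}-\ip{\ddot w_{ij}}{\ddot w_{ji}}\bigr)
+(1-p)(\omega_j^2-\omega_i^2)R_i(\dot w_{ij},\dot w_{ji}).
\]
Fix $i$ and $j$, possibly equal, with $a:=\omega_i\ge b:=\omega_j$. Write $f=w_{ij}$ and $g=w_{ji}$. Using $R_i(\dot f,\dot g)=a^{-2}R_i(\ddot f,\ddot g)$ and collecting terms, we obtain
\begin{equation}\label{eq:pair}
F_{ij}+F_{ji}=(a^2-b^2)\bigl(S+a^{-2}T\bigr)+E,
\end{equation}
where
\begin{align*}
S&=\nm{\dot f}^2+p\nm{\dot g}^2+\lambda\ip{\dot f}{\dot g}+pb^2\bigl(\nm f^2+\nm g^2\bigr)+(1-p)R_j(\dot g,\dot f),\\
T&=\nm{\ddot f}^2+\nm{\ddot g}^2-2\lambda\ip{\ddot f}{\ddot g}-(1-p)R_i(\ddot f,\ddot g),\\
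E&=\frac{b^2}{a^2}\Bigl(\nm{\ddot f}^2+\nm{\ddot g}^2-2\lambda\ip{\ddot f}{\ddot g}\Bigr)
+b^2\Bigl((1+p)\bigl(\nm{\dot f}^2+\nm{\dot g}^2\bigr)+2\lambda\ip{\dot f}{\dot g}\Bigr)\\
&\qquad+pb^4\bigl(\nm f^2+\nm g^2\bigr).
\end{align*}
Since $0<\lambda<1$, we have $E\ge pb^4(\nm f^2+\nm g^2)$. With $h=\dot f+\theta\dot g$ we shall prove that
\begin{equation}\label{eq:two}
S\ge\tfrac14\nm h^2,\qquad T\ge-\tfrac14a^2\nm h^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the bound for $S$.}
Let $v_0,v_1$ and $z_0,z_1$ be the $j$--coordinates of $\dot f$ and $\dot g$. Let $v^\perp$ and $z^\perp$ be the components of $\dot f$ and $\dot g$ orthogonal to the corresponding $\varepsilon_0,\varepsilon_1$. Applying \eqref{eq:bessel} for the mode $j$ to $f$ and $g$, we get $S\ge S_\perp+S_0$ with
\begin{align*}
S_\perp&=\nm{v^\perp}^2+p\nm{z^\perp}^2+\lambda\ip{v^\perp}{z^\perp},\\
S_0&=(1+p)v_0^2+v_1^2+p(v_1+cv_0)^2+p\bigl(2z_0^2+z_1^2+(z_1+cz_0)^2\bigr)+(1-p)\xi\zeta,
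\end{align*}
where $\xi=v_1+\gamma v_0$ and $\zeta=z_1+\gamma^{-1}z_0$. By \eqref{eq:key} we have $\theta^2(1+p^2)\le\gamma^2(1+p)=2p$. Therefore
\[
S_\perp-\tfrac12\nm{v^\perp+\theta z^\perp}^2
=\tfrac12\nm{v^\perp-p\theta z^\perp}^2+\bigl(p-\tfrac12\theta^2(1+p^2)\bigr)\nm{z^\perp}^2\ge0 .
\]
In $S_0$ we complete the squares, using $pc=(1+p)\gamma$ and $pc^2=2(1+p)$, and then apply \eqref{eq:key}:
\begin{align*}
S_0&=(1+p)\bigl(\xi^2+2\theta\xi\zeta+\gamma^2\zeta^2\bigr)+(3+p)v_0^2+(1+3p)z_0^2\\
&\ge(\xi+\theta\zeta)^2+3v_0^2+z_0^2 .
\end{align*}
The $j$--coordinates of $h$ are
\[
h_0=v_0+\theta z_0,\qquad h_1=(\xi+\theta\zeta)-\gamma v_0-(\theta/\gamma)z_0 .
\]
None of $\theta$, $\gamma$, $\theta/\gamma$ exceeds $1$, so the Cauchy--Schwarz inequality gives $h_0^2\le\frac43S_0$ and $h_1^2\le\frac73S_0$. Hence
\[
\nm h^2=h_0^2+h_1^2+\nm{v^\perp+\theta z^\perp}^2\le\tfrac{11}3S_0+2S_\perp\le4S .
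\]

\medskip\noindent\emph{Step 4: the bound for $T$.}
Now let $v=(v_0,v_1)$ and $z=(z_0,z_1)$ denote the $i$--coordinates of $\ddot f$ and $\ddot g$, and let $|\cdot|$ be the Euclidean norm. The components orthogonal to $\varepsilon_0,\varepsilon_1$ make a nonnegative contribution to $T$, because $0<\lambda<1$. As $\gamma^{-1}=c/2$, it follows that
\[
T\ge|v|^2+|z|^2-\lambda\,v\cdot z-\bigl(v_1+\tfrac c2v_0\bigr)Y,\qquad Y=(1-p)(z_1+\gamma z_0).
\]
Since $h(0)=0$, inequality \eqref{eq:bessel} gives $a^2\nm h^2\ge L^2$, where $L=v_1+cv_0+\theta(z_1+cz_0)$. Substituting $2v_1+cv_0=v_1+L-\theta(z_1+cz_0)$, we arrive at
\begin{equation}\label{eq:three}
\begin{split}
T+\tfrac14a^2\nm h^2\ge|z|^2&+\Bigl[|v|^2-\lambda\,v\cdot z-\tfrac12v_1Y\Bigr]+\Bigl[\tfrac14L^2-\tfrac12LY\Bigr]\\
&+\Bigl[\tfrac\lambda2(z_1+\gamma z_0)(z_1+cz_0)\Bigr].
\end{split}
\end{equation}
We have $|Y|\le|z|$, because $(1-p)^2(1+\gamma^2)\le(1-p)^2(1+2p)\le1$. As $\lambda<\frac12$, the first bracket is at least $|v|^2-|v||z|\ge-\frac14|z|^2$. The second is at least $-\frac14Y^2\ge-\frac14|z|^2$. The third is at least $\frac\lambda2(c+\gamma)z_0z_1\ge-\frac12|z|^2$, since \eqref{eq:key} gives
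\[
\lambda(c+\gamma)=(1-p)\frac\theta\gamma(2+\gamma^2)\le(1-p)(2+2p)\le2 .
\]
So the right side of \eqref{eq:three} is nonnegative, and \eqref{eq:two} is proved.

By \eqref{eq:pair} and \eqref{eq:two} we have $F_{ij}+F_{ji}\ge pb^4(\nm{w_{ij}}^2+\nm{w_{ji}}^2)$. Summation gives \eqref{eq:gap2}. If $J_n(D)=J_n(c\Omega)$, then all $w_{ij}$ vanish, and $D=c\Omega$ by \eqref{eq:jets}.

\medskip
(b) For $J_n$, the quadratic form in Proposition~\ref{pro:second} is the sum of the terms $m_{ii}\nu_{ii}\Delta_{ii}^2$ and of the binary forms
\[
m_{ij}\Bigl(\nu_{ij}\Delta_{ij}^2+(1-p)(\omega_i-\omega_j)^2\Delta_{ij}\Delta_{ji}+\nu_{ji}\Delta_{ji}^2\Bigr),\qquad i<j .
\]
Such a form is positive definite if the number
\[
4\nu_{ij}\nu_{ji}-(1-p)^2(\omega_i-\omega_j)^4
=(\omega_i+\omega_j)^2\Bigl(2(3+p)^2\omega_i\omega_j-(1-10p-7p^2)(\omega_i^2+\omega_j^2)\Bigr)
\]
is positive, and indefinite if it is negative. Under \eqref{eq:spread} the number is negative for the two extreme frequencies. Then $J_n(c\Omega+\epsilon\Delta)<J_n(c\Omega)$ for a suitable $\Delta$ and all small $\epsilon>0$, and the symmetric part of $c\Omega+\epsilon\Delta$ is positive definite. Under the opposite strict inequality the number is positive for all pairs, so the second variation is positive definite.
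\end{proof}

\begin{remark}
For $p\ge p_*$ no static velocity feedback, passive or active, improves on modal damping. For $p<p_*$ every improvement needs a nonzero gyroscopic part, by Theorem~\ref{thm:selected}. The threshold $p_*$ is exact for a statement about all systems. For an individual system with $p<p_*$ which does not satisfy \eqref{eq:spread}, we do not claim global optimality on $\cD$.
\end{remark}

\section{Numerical examples}\label{sec:examples}

We close with two systems with two degrees of freedom, in which the conditions of the two theorems are violated. In both, $p=1/49$, so that $c=10$. The values can be checked by hand. With $\pi(s)=\det(s^2I+sD+\Omega^2)$, each entry of the matrices \eqref{eq:laplace} has the form $(b_3s^3+b_2s^2+b_1s+b_0)/\pi(s)$. The squared norm of the corresponding function is
\[
b_3^2I_3+(b_2^2-2b_1b_3)I_2+(b_1^2-2b_0b_2)I_1+b_0^2I_0,
\]
where $I_0,\dots,I_3$ solve \eqref{eq:moments}.

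\begin{example}
Let $\Omega=\diag(1,\frac1{10})$ and $r=1$, so that the dangerous frequency is the higher one. The best modal damping gives $49J_1=10$. For the positive definite matrix
\[
D=\begin{bmatrix}16&4\\4&2\end{bmatrix}
\]
we have $\pi(s)=s^4+18s^3+17.01s^2+2.16s+0.01$ and $49J_1(D)\approx9.190$. By Proposition~\ref{pro:universal}, no stabilizing matrix gives a value below $8$. If $\omega_2=\frac1{10}$ is replaced by any $\omega_2\ge1$, Theorem~\ref{thm:selected} shows that no symmetric matrix gives a value below $10$.
\end{example}

\begin{example}
Let $\Omega=\diag(100,1)$ and $r=2$. For $p=1/49$ condition \eqref{eq:spread} holds as soon as $\rho\ge23$. The best symmetric damping is $c\Omega=\diag(1000,10)$, with $49J_2=10.1$. Now consider
\[
D=\begin{bmatrix}1000&45\\45&10\end{bmatrix}+\begin{bmatrix}0&-75\\75&0\end{bmatrix},
\]
the sum of a positive definite damping and a gyroscopic term. Here
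\[
\pi(s)=s^4+1010s^3+23601s^2+101000s+10000,
\]
and $49J_2(D)\approx9.963$. By Theorem~\ref{thm:gyro}, no such improvement exists for any $p\ge p_*$, whatever the frequencies are.
\end{example}

\end{document}
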